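# PATH FOLLOWING ON RANDOM TRANSPORTATION PROBLEMS: POLYLOGARITHMIC AND POLYNOMIAL ITERATION COUNTS

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the Hitchcock transportation problem with $m$ supply points and $n$ demand points, where $m\le n=O(m)$. The supplies and demands are uniformly distributed on simplices. The costs are independent and nonnegative, with a common bounded density and finite mean. Suppose first that the density is bounded away from zero near the origin, as it is for uniform and exponential costs. We prove that primal-dual path following with full Newton steps, started from an explicit artificial problem, finds the exact optimum in $\log^{O(1)}n$ iterations. Suppose instead that the density vanishes like $t^{\kappa-1}$ with $\kappa>1$. Then a polygonal path that follows the corresponding part of the central path componentwise within a constant factor needs $n^{(1-1/\kappa)/2}/\log^{O(1)}n$ segments. Both statements hold with probability $1-n^{-\omega(1)}$.

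## 1. Introduction

Let $I=\{1,\dots,m\}$, $J=\{1,\dots,n\}$ and $N=I\times J$. The Hitchcock transportation problem is

$$
(P)\qquad \min\sum_{(i,j)\in N}c_{ij}x_{ij}\quad\text{subject to}\quad \sum_{j}x_{ij}=a_i\ (i\in I),\quad \sum_i x_{ij}=b_j\ (j\in J),\quad x\ge0,
$$

where $m\le n$ and $\sum a_i=\sum b_j=r$.

Mizuno and Masuzawa [12] applied the primal-dual method of Kojima, Mizuno and Yoshise [8] to (P). Their Algorithm B starts from an artificial problem, takes full Newton steps, and reduces the barrier parameter by a fraction $\Theta(1/n)$ each time. It needs $O(n\log nM)$ iterations for integer data bounded by $M$. They left open how efficient such algorithms are on large problems.

Lee and Sidford [9] reduced the iteration count to about $\sqrt n$ by weighting the barrier. Nearly linear total work is now attainable [3], with parallel depth about $\sqrt n$ [2]. A recent method for general linear programs [18] has logarithmically many outer iterations, but each solves a nonlinear fixed-point equation.

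Observed iteration counts are far below the worst-case bounds for Newton steps. Mizuno, Todd and Ye [13] explained this under a heuristic assumption that the Newton projections are random. The rigorous average-case and smoothed bounds in [1, 4] remain polynomial in the dimension.

We analyze (P) under the following assumptions, in which all the random variables are independent.

- **(A1)** $m\le n\le\gamma m$ for a constant $\gamma$.
- **(A2)** The vectors $a/r$ and $b/r$ are uniform on the unit simplices, and $r$ has the gamma distribution with shape $m+n-1$ and scale 1.
- **(A3)** For a constant $\kappa\ge1$ and $H=n^{1/\kappa}$, the numbers $c_{ij}/H$ have a fixed bounded density $\rho$ on $[0,\infty)$ with finite mean. On $(0,1]$, the ratio $\rho(t)/t^{\kappa-1}$ lies between two positive constants.

The factor $H$ and the law of $r$ are only normalizations, because multiplying $c$ or $(a,b)$ by a scalar rescales the central path. Uniform and exponential costs have $\kappa=1$. A sum of two uniform costs has $\kappa=2$.

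For $\kappa=1$, we show that the fraction $\Theta(1/n)$ can be replaced by $1/\log^{O(1)}n$. With probability $1-n^{-\omega(1)}$, the exact optimum is found in

$$\log^{O(1)}n$$

iterations, including initialization (Theorem 14). This gives nearly linear work and polylogarithmic depth. The main estimate is that the Newton projection has polylogarithmic $\ell_\infty$ norm along the part of the central path that we follow (Theorem 7).

For $\kappa>1$, with the same probability, a method that stays componentwise within a constant factor of the central path needs at least

$$n^{(1-1/\kappa)/2}/\log^{O(1)}n$$

iterations (Theorem 18). Thus the behavior of the cost density at its lower endpoint separates polylogarithmic from polynomial path following.

Both results use an exact description of the central point: after a random spanning tree is adjoined, its coordinates become conditionally independent. Conditioning on an optimal basis goes back to Dyer, Frieze and McDiarmid [5]; here we condition at interior points. Bounds on the $\ell_\infty$ norm of the projection are known for bounded-degree expanders [7], and an averaged bound holds in all networks [16]. Our networks have widely varying conductances, and we need a bound at every edge.

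Section 2 describes the algorithm. Section 3 derives the law of the central point. Sections 4 and 5 study the spanning tree and the projection. Section 6 proves the complexity bounds, and Section 7 concludes.

## 2. The outline of the algorithm

We regard $N$ as the edge set of the complete bipartite graph on $V=I\sqcup J$. With $d=(a,b)$, $y=(u,v)$ and the incidence matrix $A$, the primal constraints are $Ax=d$, $x\ge0$. The dual problem is

$$(D)\qquad \max\ d^Ty\quad\text{subject to}\quad A^Ty+z=c,\quad u_1=0,\quad z\ge0 .$$

The *central point* for $\mu>0$ is the unique feasible point with $x_ez_e=\mu$ for all $e\in N$. We write $y_e=u_i+v_j$ for $e=(i,j)$.

Throughout, $n$ is large, and constants may depend on $\gamma,\rho,\kappa$. Put $\lambda=\lceil\log^2n\rceil$. The letter $\Lambda$ denotes a sufficiently large fixed power of $\lambda$, which may differ between arguments, and $f\lesssim g$ means $f\le\Lambda g$. When $\lesssim$ occurs in a hypothesis, any fixed power is allowed, and the power in the conclusion depends on it. "With overwhelming probability" (w.o.p.) means with probability $1-n^{-\omega(1)}$. Estimates for a fixed $\mu$ are uniform in $\mu$.

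The algorithm has two parameters,

$$\mu_0=\lambda^{-p}H/n,\qquad \eta=\lambda^{-p'},$$

where first $p\ge6$ and then $p'$ are chosen sufficiently large. Let $N_0=\{(i,j):j\equiv i \pmod m\}$, and define

$$c^0_e=\begin{cases}\mu_0&e\in N_0,\\ c_e+1&e\notin N_0,\end{cases}\qquad y^0=0,\quad z^0=c^0,\quad x^0_e=\mu_0/z^0_e,\quad d^0=Ax^0 .$$

This point is central for the artificial data $(d^0,c^0)$. For $0\le\tau\le1$, let $(P_\tau)$ have the data

$$(d(\tau),c(\tau))=(1-\tau)(d^0,c^0)+\tau(d,c).$$

From now on, $M\ge2$ is the least number such that all entries of $d,c,d^0,c^0$ lie in $[1/M,M]$. Put $\omega(\tau)=M^{-2}+\min(\tau,1-\tau)$.

**Step 1:** Set $(x,y,z)\leftarrow(x^0,y^0,z^0)$, $\tau\leftarrow0$ and $\mu\leftarrow\mu_0$.

**Step 2:** If $\tau<1$, set $\tau\leftarrow\min(1,\tau+\eta\,\omega(\tau))$. Otherwise set $\mu\leftarrow(1-\eta)\mu$.

**Step 3:** With $X=\mathrm{diag}(x)$, $Z=\mathrm{diag}(z)$ and $\Delta u_1=0$, solve

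$$(1)\qquad Z\Delta x+X\Delta z=\mu\mathbf 1-Xz,\quad A\Delta x=d(\tau)-Ax,\quad A^T\Delta y+\Delta z=c(\tau)-A^Ty-z,$$

and add the solution to $(x,y,z)$. Report failure if $x$ or $z$ is no longer positive.

**Step 4:** Test whether $\{e:x_e>z_e\}$ is a spanning tree whose basic solutions are feasible for (P) and (D). If not, return to Step 2.

**Step 5:** Output these basic solutions, which are optimal by complementary slackness.

For the analysis, let $B$ be $A$ with the rows in $J$ negated, and write $\nabla\phi=B^T\phi$. At a central point, put

$$g_e=x_e/z_e,\qquad G=\mathrm{diag}(g),\qquad L=BGB^T,\qquad \Pi=G^{1/2}B^TL^+BG^{1/2}.$$

Then $L$ is the Laplacian with conductances $g$, and $\Pi$ is an orthogonal projection. It satisfies

$$(2)\qquad \Pi h=Z^{-1}\nabla\phi\quad\text{whenever}\quad L\phi=BXh .$$

We write $\|\Pi\|_\infty$ for its largest absolute row sum. Inequalities between vectors are componentwise.

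## 3. The central point of a random problem

Call a vertex $w$ *large* if $d_w\ge1/2$ and *small* if $d_w\le1/\lambda$. Call an edge *cheap* if $c_e\le\lambda^3$. These terms always refer to the original data.

**Lemma 1** *W.o.p. the data are regular, meaning that the following hold.*

*(a) Every $d_w$ is at most $\lambda$. At least half of the vertices on each side are large, and $O(n/\lambda)$ vertices are small.*

*(b) For $t\ge1$, each vertex meets at most $\lambda t^\kappa$ edges of cost at most $t$. Of these, $O(t^\kappa/\lambda+\lambda)$ lead to small vertices. If $\lambda\le t\le H$, then $\Omega(t^\kappa)$ lead to large vertices. For $t\le1$, the whole graph has $O(nt^\kappa+\lambda)$ edges of cost at most $t$.*

*(c) Every set $S$ on one side is joined by cheap edges to at least $\min(\lambda^2|S|,m/4)$ large vertices. Any two sets of at least $n/\lambda^2$ vertices on opposite sides are joined by a cheap edge.*

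Proof: Write $a_i=rE_i/\sum_{i'}E_{i'}$ with independent standard exponential $E_i$, and similarly for $b$. W.o.p. $a_i=(1+o(1))(m+n)E_i/m$. Parts (a) and (b) follow from Chernoff bounds, applied at powers of two for $t$.

An edge is cheap with probability $\Omega(\lambda^3/n)$, independently of $d$. Given (a), the first claim of (c) fails for some set of size $s$ with probability at most $n^s(n+1)^{\lambda^2s}\exp(-\Omega(\lambda^3s))$. The second fails with probability at most $n^{O(n/\lambda^2)}\exp(-\Omega(n/\lambda))$. □

By (b), the $i$th smallest cost at a vertex satisfies $1+c\ge(i/\lambda)^{1/\kappa}$. We also have $c(\tau)\le c+\mathbf 1$, and $c_e(\tau)\ge c_e$ outside $N_0$, which has bounded degrees. Hence regular data satisfy

$$(3)\qquad \sum_{e\ni w}\frac1{1+c_e(\tau)}\le\frac{\lambda^2n}{H},\qquad 1\le d^0_w\le\gamma+2 .$$

For a dual point, put $\alpha_i=\max u-u_i$, $\alpha_j=\max v-v_j$ and $Y=\max u+\max v$. Thus $y_{ij}=Y-\alpha_i-\alpha_j$. The next proof adapts the expansion argument used for random assignment problems (see [6]).

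**Lemma 2** *Let the data be regular and $0\le\mu\le\lambda^{-5}H/n$. At the central point of $(P_\tau)$, or at an optimal solution if $\mu=0$,*

$$(4)\qquad -1<Y\le\lambda^4-1,\qquad \alpha_w\le\lambda^4\ \text{ for every large }w .$$

*If also $\kappa=\tau=1$, let $k$ be the largest index for which the $k$th largest entries of $u$ and $v$ have nonnegative sum. Then $k\ge m/(16\lambda)$.*

Proof: An edge with $y_e\le-1$ has $z_e\ge1+c_e(\tau)$. By (3), each large vertex therefore has flow at least $1/4$ on edges with $y_e>-1$.

Let $I_t=\{i:\alpha_i\le t\}$. If $(i,j)$ is cheap, $i\in I_t$ and $y_{i'j}>-1$, then dual feasibility gives $i'\in I_{t+\lambda^3+2}$. Since supplies are at most $\lambda$, Lemma 1(c) gives

$$|I_{t+\lambda^3+2}|\ge\min\{\lambda|I_t|/4,\ m/(16\lambda)\}.$$

So $|I_t|\ge n/\lambda^2$ for $t=\lambda^4/3$. The same holds on the demand side. A cheap edge between these two sets gives $Y\le2t+\lambda^3+1\le\lambda^4-1$. An edge with $y_e>-1$ at a large vertex gives the rest of (4).

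Now let $\kappa=\tau=1$. The edges of cost below $\lambda^{-2}$ carry total flow $O(n/\lambda)$. The other edges with $y_e<0$ have $x_e\le\mu/c_e$, so they carry at most $2\lambda^4\mu n=o(n)$ by (3). Since $r\ge m/4$, the edges with $y_e\ge0$ carry at least $m/8$. They are covered by the $k$ vertices of largest potential on each side. Hence $2k\lambda\ge m/8$. □

A *random spanning tree* with given edge weights is one chosen with probability proportional to the product of its weights. For fixed $\mu>0$, take the central point of (P), and draw a random spanning tree $T$ with weights $g_e$. For $\mu=0$, take the optimal solution and its basis $T$, which are almost surely unique.

**Theorem 3** *The joint density of $(T,\,y,\,(x_e)_{e\in T},\,(z_e)_{e\notin T})$ is proportional to*

$$(5)\qquad \prod_{e\in N}\exp(-x_e)\,\rho\Big(\frac{y_e+z_e}{H}\Big),\qquad\text{where } x_ez_e=\mu .$$

*In particular, the edges are independent given $(T,y)$.*

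Proof: By (A2), the density of $d$ on the cone of balanced positive vectors is proportional to $\exp(-r)=\prod_e\exp(-x_e)$. So (5) is proportional to the density of the data.

Let $\mu>0$. The map $(x,y)\mapsto(Ax,\ A^Ty+\mu X^{-1}\mathbf 1)$ is a bijection from $\{x>0,\ u_1=0\}$ to the product of this cone and $\mathbb R^N$. Let $\hat A$ be $A$ without its first row. By the matrix-tree theorem, the absolute Jacobian is

$$\det(G^{-1})\det(\hat AG\hat A^T)=\sum_{T}\prod_{e\notin T}g_e^{-1}.$$

Drawing $T$ selects one term of this sum. Since $g_e^{-1}=|dz_e/dx_e|$, changing variables outside $T$ gives (5). For $\mu=0$, the map belonging to each tree is linear and unimodular, and the images partition the data space up to a null set. □

Define

$$Z_e=\frac1H\int_0^\infty\exp(-\mu/z)\,\rho\Big(\frac{y_e+z}H\Big)dz,\qquad \nu_e(dx)=Z_e^{-1}\exp(-x)\,\rho\Big(\frac{y_e+\mu/x}H\Big)dx,$$

and let $\theta_e$ be the total mass of $\nu_e$. Under (4) we have $1/2\le Z_e\le1$, since a cost exceeds $\lambda^4+10$ with probability tending to one. Given $y$ alone, $T$ is a random spanning tree with weights $\theta_e$. Its edges carry independent *labels* $x_e$ with laws $\nu_e/\theta_e$.

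## 4. The random spanning tree

In Sections 4 and 5 we assume $\kappa=1$ and fix $0<\mu\le\mu_0$. The powers of $\lambda$ in these two sections do not depend on $p$.

Call $y$ *good* if the data are regular with conditional probability at least $1-1/n$ given $y$. By Markov's inequality, $y$ is good w.o.p. We condition on a good $y$, which satisfies the conclusions of Lemma 2.

Let $I^*$ and $J^*$ consist of the $k\gtrsim n$ vertices of largest potential on each side. We call these *top vertices*, and we call the edges in $I^*\times J^*$ *block edges*. Block edges have $y_e\ge0$, so top vertices have $\alpha_w\le\lambda^4$. By (5), for all $e$ and $t>0$,

$$(6)\qquad \nu_e((0,t])=O(t),\qquad \Pr(z_e\le t\mid e\notin T)=O(t/n).$$

For block edges and $\mu\le t\le1$,

$$(7)\qquad \nu_e((t/2,t))=\Omega(t),\qquad \Pr(t/2<z_e\le t\mid e\notin T)=\Omega(t/n).$$

With $\Delta_e=\max(0,-y_e)$, we also have

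$$(8)\qquad \theta_e=Z_e^{-1}\int_{\Delta_e}^\infty\frac{\mu}{z^2}\exp(-\mu/z)\,\rho\Big(\frac{y_e+z}n\Big)dz=\Theta\Big(\frac{\mu}{(\mu+\Delta_e)(1+\Delta_e/n)}\Big).$$

For the upper bound in (8), use that $\rho$ is bounded and has integral one. For the lower bound, integrate over $[\Delta_e+\mu,\Delta_e+n/2]$.

Balls and distances below refer to $T$.

**Theorem 4** *W.o.p. the following hold.*

*(a) Every ball of radius $\ell\ge1$ has $\lesssim\ell^2$ vertices.*

*(b) Every subtree with $s\ge\Lambda$ vertices contains $\gtrsim s$ block edges, and $\gtrsim s$ vertices of each of $I^*$ and $J^*$.*

*(c) For all $t>0$, every path of $T$ with $\ell$ edges has $\lesssim1+\ell t$ labels at most $t$.*

*(d) For $\mu\le t\le1$, every path of $T$ with at least $\Lambda/t$ edges has a label below $t$.*

*(e) For every path of $T$ with $1\le\ell\le\sqrt n$ edges, $\gtrsim\ell^2$ vertices lie on it or are connected to it by tree edges with labels at least $1/\ell$.*

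We use three standard facts about random spanning trees.

- **Wilson's algorithm** [11, Chapter 4]. Start from a root. From the other vertices, in any order, run the weighted random walk until it hits the current tree, and add its loop erasure. The result is a random spanning tree.
- **Kirchhoff's formulas** [11, Chapter 4]. The unit electrical current between two vertices is the expected unit flow along their tree path. An edge is in the tree with probability equal to its weight times its effective resistance.
- **Domination** [10, Theorem 2.9 and Section 2.6]. The tree edges form a determinantal process whose kernel is the projection $\Pi$ formed with the given weights. If two kernels satisfy $K_1\preceq K_2$, the processes can be coupled so that the first is contained in the second. In particular, identifying vertices gives a smaller process.

To record whether a label exceeds a threshold, we split each edge into two parallel edges. Theorem 4 rests on the next two lemmas.

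Let $Q$ be the transition matrix of the walk with weights $\theta$. Each step along $e$ receives a label with law $\nu_e/\theta_e$.

**Lemma 5** *The following hold, also if the block weights are multiplied by a factor in $[1/2,1]$.*

*(a) $\sum_wQ^t(w,w')\lesssim1$ for all $w'$ and all integers $t\ge0$.*

*(b) The walk splits into excursions, separated by steps with labels at least $1/2$. Each excursion has length $\lesssim1$ except with probability $\exp(-\lambda^2)$. Those after the first are independent, identically distributed, and start uniformly in $I^*$. Such an excursion meets a given set $S$ with probability $\lesssim|S|/n$. For $t\ge1/n$, it has a label at most $t$ with probability $\lesssim t$.*

Proof: By (8), the weight from $w$ to a non-top vertex is at most a constant times its weight to any top neighbor. So every step reaches a top vertex with probability $\gtrsim1$, and

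$$(9)\qquad Q(w,w')\lesssim1/n\quad\text{if $w$ is top or $w'$ is not top.}$$

We next show that $\sum_wQ(w,w')\lesssim1$. Split $\theta_e=\theta'_e+\theta''_e$ according to whether $z\le1$ or $z>1$ in (8). The effective resistance of $ww'$ is at least the reciprocal of the weighted degree of $w$. Hence the contribution of $\theta'$ is at most the expected number of tree edges at $w'$ with $z_e\le1$. These edges have cost at most $\lambda^4$, so the expectation is $\lesssim1$ because $y$ is good.

For the other part, $\theta''_e=O(\mu/((1+\Delta_e)(1+\Delta_e/n)))$. Every top neighbor $w''$ of $w$ has $\Delta_{ww''}\le\Delta_{ww'}+\lambda^4$. Thus $\theta''_{ww'}\lesssim\theta_{ww''}$, and each $w$ contributes $\lesssim1/n$.

The allowed change of weights alters these bounds by at most a factor of two. Part (a) for non-top $w'$ follows from (9). For top $w'$, condition on the preceding vertex. Use (9) if it is top, and otherwise use the case just proved and the column sum bound.

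By (7), a step from $J^*$ reaches each vertex of $I^*$ with a label in $(1/2,1)$ with probability $\Omega(1/n)$. We may therefore declare it, with a fixed probability $\gtrsim1$, to be a separating step to an independent uniform vertex of $I^*$. From any vertex, a separating step occurs within three steps with probability $\gtrsim1$. This proves the claims on length and independence.

Finally, the total weight is $\gtrsim n^2$, and the uniform law on $I^*$ is at most $\Lambda$ times the stationary law. A stationary step is in $S$ with probability $\lesssim|S|/n$. By (6), its label is at most $t$ with probability $\lesssim t$. Sum these bounds over $\Lambda$ steps. □

The device of adding a ground vertex in the next proof is taken from Peres and Revelle [15].

**Lemma 6** *Let $1/(8n)\le\epsilon\le1/2$ and $1/n\le t\le1/4$. Delete each block edge of $T$ independently with probability $\epsilon$. W.o.p. every remaining component has $\lesssim\epsilon^{-2}$ vertices, and every remaining path has $\lesssim1+t/\epsilon$ labels at most $t$.*

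Proof: Split each block edge into parallel edges of weights $\epsilon\theta_e$ and $(1-\epsilon)\theta_e$. Let $L_\theta$ be the full Laplacian, and let $L_1$ omit the edges of the first kind. The spectral gap of $K_{k,k}$ gives, for some $\beta=\Theta(\epsilon k)$,

$$f^TL_\theta f\ge f^TL_1f+\beta\min_s\sum_{w\text{ top}}(f_w-s)^2 .$$

Replace the omitted edges by edges of weight $\beta$ from the top vertices to a new ground vertex. The right side is the energy of this network after the ground is eliminated. Inverting the inequality shows that the replacement increases the determinantal kernel on the other edges. By domination, it suffices to treat the random spanning tree of the new network with the ground removed.

Run Wilson's algorithm with the ground as root. Each visit to a top vertex kills the walk with probability $\gtrsim\epsilon$. So a walk visits at most $\ell=\Lambda/\epsilon$ vertices, counted with repetition, except with probability $\exp(-\lambda^2/2)$. The path between two given vertices is contained in the first two walks if we start from them. Lemma 5(b) and a Chernoff bound give the claim on labels.

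Let $S$ be the component of a fixed vertex $w_0$. Start walks from $w_0,w_1,\dots,w_\lambda$. If all these vertices lie in $S$, each walk after the first hits an earlier branch. By Lemma 5(a), the probabilities of hitting a set of size $\lambda\ell$ within $\ell$ steps, summed over all starting points, total $\lesssim\ell^2$. Hence

$$\mathbb E|S|^\lambda\le(\Lambda\ell^2)^\lambda+(2n)^\lambda(\lambda+1)\exp(-\lambda^2/2).$$

Markov's inequality finishes the proof. □

Proof of Theorem 4: Take $\epsilon=1/(4\ell)$ in Lemma 6, where $\ell\le2n$. Given $T$, a path of length $\ell$ survives with probability at least $3/4$. So at least half of a ball of radius $\ell$ stays connected to its center with probability at least $1/2$. This proves (a) and (c), since in (c) it suffices to consider powers of two in $[1/n,1/4]$.

With $\epsilon=1/2$, we see that deleting all block edges from $T$ leaves components of size $\lesssim1$. The degrees of $T$ are $\lesssim1$ by (a), and (b) follows. Part (d) follows from (b), (7) and the independence of the labels.

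For (e), fix the two ends and condition on the path $\pi$ between them. Let $\Lambda\ge\lambda$ exceed all the factors obtained so far, and put $s=\ell/\Lambda^6$. We may assume $s\ge\Lambda^2$, since otherwise the claim is trivial. By (b), we may also assume that $\pi$ has at least $\ell/\Lambda$ vertices in $I^*$.

The rest of $T$ is a random spanning tree of the network with $\pi$ contracted. By domination, we may also identify $\lceil n/s\rceil$ vertices of $I^*$ with $\pi$. Begin Wilson's algorithm with $q=\lfloor n/(\Lambda^2s^2)\rfloor$ independent uniform starting points in $I^*$. W.o.p. each walk has length at most $\Lambda^2s$, so the set of occupied vertices has size $O(n/s)$ throughout.

While this size bound holds, an excursion meets an occupied vertex or has a label below $1/\ell$ with probability $O(\Lambda/s)$. Thus the first $\Omega(s/\Lambda)$ excursions avoid both events with probability at least $1/2$. Each new excursion starts on $\pi$ with probability at least $\ell/(\Lambda n)$. A walk therefore joins $\pi$ using only labels at least $1/\ell$ with conditional probability $\Omega(s\ell/(\Lambda^2n))$.

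Multiplying by $q$ gives $\Omega(\Lambda^2)$, so w.o.p. at least $\lambda$ starting points are so connected. The starting points are independent of the resulting forest. A set containing at most $k/q$ vertices of $I^*$ would w.o.p. contain fewer than $\lambda$ of them. Hence at least $k/q\gtrsim\ell^2$ vertices are so connected. □

## 5. The norm of the projection

**Theorem 7** *Assume (A1)–(A3) with $\kappa=1$, and let $p$ be sufficiently large. W.o.p. $\|\Pi\|_\infty\lesssim1$ at all central points of (P) with $\exp(-3\lambda)\le\mu\le\mu_0$.*

We begin with two deterministic lemmas on connected networks. The first is a form of Stampacchia's level-set argument; compare [7].

**Lemma 8** *Let $U_1,\dots,U_q$ be disjoint nonempty vertex sets. Suppose that*

$$(10)\qquad \sum_i\max_{U_i}f^2\le R\,f^TLf$$

*for every $f\ge0$ that has a zero in at least half of the sets. Suppose that $L\phi$ vanishes outside their union and has $\ell_1$ norm at most $s$ on each set. Then $\max\phi-\min\phi=O(Rs\log2q)$.*

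Proof: Choose one vertex in each set, and shift $\phi$ so that zero is a median of its values there. Let $M_i=\max_{U_i}\phi$ and $\Psi(t)=\sum_i(M_i-t)_+^2$. For $t\ge0$, the function $f=(\phi-t)_+$ satisfies $f^TLf\le f^TL\phi$. So (10) gives

$$\Psi(t)\le Rs\sum_i(M_i-t)_+=-Rs\,\Psi'(t)/2 .$$

Cauchy–Schwarz gives $\Psi(0)\le qR^2s^2$. Hence $\Psi(t)\le R^2s^2$ at $t=(Rs/2)\log q$, and every $M_i\le t+Rs$. The maximum principle extends this bound to all vertices. The same argument applies to $-\phi$. □

Call a cut *balanced* if, with sums and maximum taken over its edges,

$$(11)\qquad (\max x_f)\sum x_f\le\Lambda\sum x_f^2 .$$

**Lemma 9** *Consider a network with at most $n^2$ edges and weights $x_f^2$. Let $\Pi'$ be its projection, $F$ its random spanning tree, and $e$ an edge. Suppose that, with probability at least $1-n^{-2}$, all fundamental cuts of $F$ are balanced and the path $F[e]$ between the ends of $e$ satisfies*

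$$\sum_{f\in F[e]}\min(1,x_e/x_f)\le\Lambda .$$

*Then $\sum_f|\Pi'_{ef}|=O(\Lambda^2)$.*

Proof: Let $W$ range over the spanning forests with two components that separate the ends of $e$. Let $\partial W$ be the cut between the components. For $f\in\partial W$ we have $\Pr(F=W+f)=\beta_Wx_f^2$, where $\beta_W$ does not depend on $f$. Kirchhoff's formula gives

$$\sum_f|\Pi'_{ef}|\le\sum_f\frac{x_e}{x_f}\Pr(f\in F[e])=\sum_W\beta_W\,x_e\sum_{f\in\partial W}x_f .$$

Since $e\in\partial W$, a balanced cut satisfies

$$x_e\sum_{f\in\partial W}x_f\le\Lambda\sum_{f\in\partial W}x_f^2\min(1,x_e/x_f).$$

These cuts contribute at most $\Lambda\,\mathbb E\sum_{f\in F[e]}\min(1,x_e/x_f)\le\Lambda(\Lambda+1)$. If the cut is not balanced, both $W+e$ and $W+f$ are exceptional trees. By $2x_ex_f\le x_e^2+x_f^2$, such cuts contribute at most $n^2\cdot n^{-2}$. □

We now decompose the network at the central point. For a sufficiently large fixed power $\Lambda_0$ of $\lambda$, put

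$$D=\min(\mu^{-1/3},\sqrt n)/\Lambda_0,\qquad x_*=1/D,\qquad z_*=\mu D .$$

Choosing $p$ after $\Lambda_0$ makes $D$ exceed any required power of $\lambda$.

An edge is *strong* if $x_e\ge x_*$, or equivalently $z_e\le z_*$. Otherwise it is *weak*. The components of the graph of strong tree edges are *clusters*. The components of the graph of all strong edges are *cells*.

If $\mu\ge n^{-3/2}$, the *main cells* are those with at least $K$ vertices, where the deterministic number $K\gtrsim D^2$ is specified below. If $\mu<n^{-3/2}$, the only main cell is the one containing supply point 1. Let $U$ be the union of the main cells. Note that $U$ depends on $x$ but not on $T$.

**Lemma 10** *W.o.p. the following hold.*

*(a) Every cluster has diameter $\lesssim D$, and every cell has at most $\lambda$ strong non-tree edges.*

*(b) Every simple path or cycle of strong edges satisfies $\sum z_e\lesssim\max z_e\le z_*$.*

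*(c) The set $U$ is nonempty, and every path of $T$ avoiding $U$ has length $\lesssim D$.*

*(d) A ball of radius $\lesssim D$ meets $\lesssim1$ strong non-tree edges and $\lesssim1$ clusters contained in $U$. The weak non-tree edges meeting it satisfy $\sum x_e\lesssim x_*$.*

*(e) If $|S|\lesssim D^2$ and the nonempty cut $\partial S$ contains $\lesssim1$ tree edges, then $\partial S$ is balanced.*

Proof: We use the following observation twice. Suppose that at most $n^2$ positive numbers $s_f$ satisfy $\#\{f:s_f\le t\}\lesssim1+\ell t$ for all $t$. Then the $i$th smallest is $\gtrsim i/\ell$ for $i\ge\Lambda$, and so

$$(12)\qquad \sum_f\min(1,t/s_f)\lesssim1+\ell t .$$

Condition on $T$ and its labels, and assume the conclusions of Theorem 4.

(a) By Theorem 4(d) and (a), clusters have diameter at most $\Lambda D$ and size $\lesssim D^2$, with factors independent of $\Lambda_0$. By (6), the expected number of strong non-tree edges at a cluster is $\lesssim\mu D^3\le\Lambda_0^{-3}$. We choose $\Lambda_0$ so that this expectation is at most $1/4$. Explore a cell one cluster at a time. If it has more than $\lambda$ such edges, then at least $\lambda$ appear at the first $\lambda+1$ or fewer clusters. This has probability $\exp(-\Omega(\lambda))$.

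(b) On a path of length $\ell$ in a cluster, Theorem 4(c) and (12), with $t=\min x_e$, give $\sum z_e\lesssim\max z_e+\mu\ell$. If $\ell\ge\Lambda$, Theorem 4(d) gives $\max z_e\gtrsim\mu\ell$. Shorter paths satisfy the claim trivially. By (a), a general simple path or cycle consists of $\lesssim1$ such paths and single edges.

(c) By Theorem 4(c), a tree path with $\lceil D\rceil$ edges contains a strong subpath of length $\gtrsim D$ and at most $D$. By Theorem 4(e), it meets a cluster with at least $K$ vertices, for some deterministic $K\gtrsim D^2$. This defines $K$. Such paths exist by Theorem 4(a) and the choice of $\Lambda_0$. This settles the case $\mu\ge n^{-3/2}$. In the other case $D\gtrsim\sqrt n$, so there are $\lesssim1$ clusters of size at least $K$. Each has diameter $\lesssim D$, and hence so does $T$.

(d) There are at most $\exp(\Lambda)$ sets $S$ that are balls or have $\lesssim1$ tree edges in their cut. By (6) and a Chernoff bound, w.o.p. each meets $\lesssim1+|S|t$ non-tree edges with $z_e\le t$, for all $t$. By (12),

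$$(13)\qquad \sum_{e\notin T,\ e\text{ meets }S}\min(x_e,s)\lesssim s+\mu|S|\qquad(s>0).$$

For a ball of radius $\lesssim D$, take $s=x_*$ and use $\mu D^2\le x_*$. This proves both claims on non-tree edges. A cluster in $U$ has at least $K$ vertices, or meets a strong non-tree edge, or contains supply point 1. Enlarging the ball to contain all clusters that it meets proves the remaining claim.

(e) By taking the complement, assume $|S|\le|V|/2$. Let $t$ be the least slack in the cut, and put $s=\mu/t$. By (13), $\sum_{\partial S}x_e\lesssim s+\mu|S|$. So the cut is balanced whenever $t\lesssim1/|S|$.

Both $S$ and its complement are unions of $\lesssim1$ subtrees. If $|S|\ge\Lambda$, Theorem 4(b) shows that the cut has $\gtrsim n|S|$ non-tree block edges. Since $\mu|S|\lesssim1$, estimate (7) and a union bound over $S$ give $t\lesssim1/|S|$ w.o.p.

It remains to treat $|S|\lesssim1$ and $t\ge\lambda^5|S|$, where we use regularity of the data. The end $w\in S$ of the edge of least slack has $\alpha_w\le2t$. By Lemma 1(b) and (4), it has $\Omega(\min(t,n))$ cut edges of slack at most $4t$. Therefore

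$$\sum_{\partial S}x_e^2=\Omega\big(\mu^2\min(t,n)/t^2\big),\qquad \sum_{\partial S}x_e\lesssim\mu\min(1,n/t),$$

which gives (11). □

**Lemma 11** *W.o.p. the following holds for every flow $j$ with $|j|\le x$. If $\phi=0$ on $U$ and $L\phi=Bj$ outside $U$, then $|\nabla\phi|\lesssim z$ on all weak edges.*

Proof: We now reverse the conditioning. By Markov's inequality, w.o.p. the central point is such that $T$ satisfies Theorem 4 and Lemma 10 with conditional probability at least $1-n^{-2}$. Fix such a point, which also fixes $U$. Let $F$ be the random spanning tree with weights $x_e^2$ after $U$ is identified to one vertex. By domination, we can arrange $F\subseteq T$.

Suppose that $T$ has the stated properties. Deleting an edge of $F$ separates a set $S$ from $U$. This set is a subtree of $T$ avoiding $U$, so it has diameter $\lesssim D$ and size $\lesssim D^2$.

Every vertex outside $S$ reaches $U$ in $F$ without entering $S$. Hence every component of $T-S$ meets $U$, and by Lemma 10(c) it does so within distance $\lesssim D$ of $S$. Different components give different clusters. By Lemma 10(d), there are $\lesssim1$ tree edges in $\partial S$, so this cut is balanced.

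For a weak edge $e$, the path $F[e]$ consists of at most two paths of $T$ of length $\lesssim D$. Theorem 4(c) and (12) give

$$\sum_{f\in F[e]}\min(1,x_e/x_f)\lesssim1+Dx_e\le2 .$$

Now apply Lemma 9 and (2) in the network with $U$ identified. □

**Lemma 12** *Assume the conclusions of Lemma 10. Let $j$ be a flow with $|j|\le x$ on weak edges and $Bj=0$ outside $U$. Then the weak edges meeting any one cell satisfy $\sum|j_e|\lesssim x_*$.*

Proof: It suffices to treat one cluster. Take a ball of radius $\Lambda D$ around it, with $\Lambda$ large. The weak non-tree edges are covered by Lemma 10(d).

For a tree edge $e$ leaving the cluster, let $S_e$ be the part of $T$ beyond $e$. These sets are disjoint. Only $\lesssim1$ of them contain, inside the ball, a vertex of $U$ or an end of a strong non-tree edge. Each corresponding edge has $|j_e|\le x_*$.

Every other $S_e$ lies in the ball and avoids $U$, by Lemma 10(c). Flow conservation bounds $|j_e|$ by the sum of $x_f$ over the non-tree edges meeting $S_e$, all of which are weak. These sums total $\lesssim x_*$. □

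**Lemma 13** *W.o.p. the main cells $U_1,\dots,U_q$ satisfy (10) with $R\lesssim z_*/x_*$.*

Proof: By Lemma 10(b), a simple strong path has resistance $\sum z_e^2/\mu\lesssim z_*/x_*$. So the squared oscillation of $f$ on a cell is $\lesssim z_*/x_*$ times its energy in that cell. This proves the lemma if $\mu<n^{-3/2}$.

Otherwise $\mu D^3=\Lambda_0^{-3}$. Every vertex is within distance $\lceil D\rceil$ of $U$. By Theorem 4(a) and Lemma 10(a), $q\gtrsim n/D^2$, with a factor independent of $\Lambda_0$. Since $n/D^2\ge\Lambda_0^2$, we may assume $q\ge2\lambda$.

Each main cell contains a cluster of size $\gtrsim D^2$. By Theorem 4(b), two main cells have $\gtrsim D^4$ block edges between them, of which only $\lesssim1$ are in $T$. Condition on $T$, its labels, and the set of strong edges. The weak non-tree edges remain independent, and (7) still holds for $2z_*\le t\le1$.

Take $t=\Lambda/D^2$. Each pair of main cells is then independently joined by an edge of slack at most $t$ with probability at least $\lambda/q$. Such an edge has conductance

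$$g_e\ge\mu/t^2\gtrsim\mu D^4\gtrsim x_*/z_* .$$

The graph on the main cells thus contains a random graph with edge probability $\lambda/q$. By the scalar and matrix Chernoff bounds [17], w.o.p. this random graph has degrees at most $2\lambda$ and Laplacian spectral gap at least $\lambda/2$.

Apply the spectral gap to the numbers $\min_{U_i}f$, at least half of which vanish. Adding the oscillations within the cells gives (10). □

Proof of Theorem 7: First fix $\mu$, and let $\|h\|_\infty\le1$. We construct a solution $\phi=\phi^1+\phi^2+\phi^3$ of $L\phi=BXh$ with $|\nabla\phi|\lesssim z$.

*Inside the cells.* Let $\phi^1$ solve the equation for the network of strong edges, with one zero in each cell. On the strong edges of a cell, $h-Z^{-1}\nabla\phi^1$ is the orthogonal projection of $h$ onto the space of circulations scaled by $X^{-1}$.

Choose a spanning tree of the cell with least total slack. Each of the at most $\lambda$ remaining strong edges $f$ has the largest slack on its fundamental cycle. The vectors with entries $\pm z_e/z_f$ on these cycles form a basis of the scaled space. Their Gram matrix is at least the identity, and their $\ell_1$ norms are $\lesssim1$ by Lemma 10(b). So the projection of $h$ has Euclidean norm $\lesssim1$.

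It follows that $|\nabla\phi^1|\lesssim z$ on strong edges. Lemma 10(b) then gives $|\phi^1|\lesssim z_*$, so $|\nabla\phi^1|\lesssim z$ on all edges. Let $j$ equal $Xh-G\nabla\phi^1$ on weak edges and zero on strong edges. Then $|j|\lesssim x$ and $Bj=BXh-L\phi^1$.

*Outside the main cells.* Let $\phi^2$ vanish on $U$ and satisfy $L\phi^2=Bj$ elsewhere. By Lemma 11, $|\nabla\phi^2|\lesssim z$ on weak edges. The flow $j'=j-G\nabla\phi^2$ is conserved outside $U$ and vanishes on the strong edges in $U$. By Lemma 12, $Bj'$ has $\ell_1$ norm $\lesssim x_*$ on each main cell.

*Between the main cells.* Solve $L\phi^3=Bj'$. Lemmas 8 and 13 give $\max\phi^3-\min\phi^3\lesssim z_*$. Thus $\phi$ solves the required equation, and $|\nabla\phi|\lesssim z$ on weak edges.

*The strong edges.* The flow $j''=j-G\nabla(\phi^2+\phi^3)$ is a circulation with $|j''|\lesssim x$ on weak edges. By Lemma 12, the weak edges bring a total flow $\lesssim x_*$ to each cell. On strong edges, $j''$ follows a potential and so has no directed cycle. Therefore $|j''_e|\lesssim x_*\le x_e$ on these edges. This gives $|\nabla\phi|\lesssim z$ there as well.

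By (2), $\|\Pi\|_\infty\lesssim1$ w.o.p. for each fixed $\mu$. Along the central path,

$$(14)\qquad \frac{d\log z}{d\log\mu}=\Pi\mathbf 1,\qquad \frac{d\log x}{d\log\mu}=\mathbf 1-\Pi\mathbf 1 .$$

Both vectors have Euclidean norm at most $n$. If $E$ is the diagonal matrix of the second, the derivative of $\Pi$ is $E\Pi+\Pi E-2\Pi E\Pi$, whose $\ell_\infty$ norm is $O(n^2)$. A union bound over a grid of spacing $n^{-2}$ in $\log\mu$ completes the proof. □

## 6. Computational complexities

**Theorem 14** *Assume (A1)–(A3) with $\kappa=1$. For suitable constants $p$ and $p'$, w.o.p. the algorithm of Section 2 outputs an optimal solution of (P) after $\log^{O(1)}n$ iterations. With unit-cost real arithmetic, a randomized implementation succeeds w.o.p. with $mn\log^{O(1)}n$ work and $\log^{O(1)}n$ parallel depth.*

Besides Theorem 7, the proof needs three lemmas.

**Lemma 15** *Let $(\bar x,\bar z)$ be the central point targeted in Step 3, and let $\Pi$ be its projection. Suppose that the current $(x,z)$ differs from it by componentwise relative error at most $\epsilon\le1/(8(1+\|\Pi\|_\infty))$. Then the error after the step is at most $\epsilon/6$. The current point need not be feasible.*

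Proof: Write $x=\bar x(1+\xi)$ and $z=\bar z(1+\zeta)$ componentwise, and use $\xi',\zeta'$ for the new point. The new point satisfies the linear constraints, so $\zeta'=\Pi(\xi'+\zeta')$. The first equation of (1) becomes

$$\xi'+\zeta'=\xi\zeta-\zeta\xi'-\xi\zeta' .$$

The new error $\epsilon'$ therefore satisfies $\epsilon'\le(1+\|\Pi\|_\infty)(\epsilon^2+2\epsilon\epsilon')\le\epsilon/8+\epsilon'/4$. □

**Lemma 16** *Let $\kappa=1$, and let the data be regular. At the central point of any $(P_\tau)$ with $\mu=\mu_0$, the inequality $|L\phi|\le d(\tau)$ implies $|\nabla\phi|\lesssim z$.*

Proof: Let $W=\{w:\alpha_w\ge1/\mu_0\}$ and $\beta_w=\min(1,n/\alpha_w)$. By (4), an edge $ww'$ with $w\in W$ has slack at least $(c_{ww'}(\tau)+\alpha_w+\alpha_{w'})/2$. Hence $d_w(\tau)=O(\mu\lambda^2\beta_w)$ by (3). Since $d^0_w\ge1$, all vertices of $W$ are small.

For $w\in W$, Lemma 1 gives

$$\alpha_w\sum_{w'}g_{ww'}=\Omega(\mu\beta_w),\qquad \sum_{w'\in W}g_{ww'}\alpha_{w'}\le\sum_{w'\text{ small}}\frac{4\mu}{c_{ww'}(\tau)+\alpha_w}=o(\mu\beta_w).$$

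For the first estimate, use the edges to large vertices of cost at most $\min(\alpha_w,n)$. For the second, dyadic summation gives $O(\mu(\log n/\lambda+\lambda/\alpha_w))$, while counting the small vertices gives $O(\mu n/(\lambda\alpha_w))$.

Thus the function $\psi$ that equals $\alpha$ on $W$ and zero elsewhere satisfies $L\psi\gtrsim d(\tau)$ on $W$. Let $\phi'$ vanish outside $W$ and satisfy $L\phi'=L\phi$ on $W$. The maximum principle gives $|\phi'|\lesssim\psi$, and hence $|\nabla\phi'|\lesssim z$. So $L(\phi-\phi')$ is supported on $V'=V\setminus W$ and has entries $\lesssim1$ in absolute value.

The set $V'$ contains all large vertices. Its cheap edges have conductances $\gtrsim1$ and form a graph with degrees $\lesssim1$. We claim that every $S\subseteq V'$ with $|S|\le|V'|/2$ has $\Omega(|S|)$ outside neighbors in this graph.

For $|S|\le m/8$, apply the first part of Lemma 1(c) to the larger side of $S$. Suppose that $|S|>m/8$ and that $S$ has fewer than $m/16$ outside neighbors. By the second part, all but $n/\lambda^2$ vertices on one side are adjacent to $S$. Then $S$ contains at least $m/16$ vertices of that side, so the same adjacency holds on the other side. This gives $|V'\setminus S|<m/8$, a contradiction.

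Cheeger's inequality now gives (10) for the singletons of $V'$, with $R\lesssim1$. By Lemma 8, $\phi-\phi'$ has oscillation $\lesssim1$. Since every $z_e\ge\mu_0/\lambda\gtrsim1$, the result follows. □

**Lemma 17** *Let $\kappa=1$. W.o.p. the test in Step 4 succeeds at every point within relative error $1/4$ of a central point of (P) with $\mu\le\exp(-2\lambda)/(4n^4)$.*

Proof: Apply Theorem 3 and Lemma 2 with $\mu=0$, and let $(\hat x,\hat z)$ be the optimal solution. Its basic flows are standard exponential, and its nonbasic slacks have conditional densities $O(1/n)$. So w.o.p. all these numbers are at least $\exp(-\lambda)$.

A central point satisfies $x^T\hat z+\hat x^Tz=mn\mu$. Hence $x_e\le\sqrt\mu/2$ outside the optimal basis and $z_e\le\sqrt\mu/2$ inside it. The ratio $x_e/z_e$ is at most $1/4$ in the first case and at least $4$ in the second. □

Proof of Theorem 14: Since $|BXh|\le\|h\|_\infty d(\tau)$, Lemma 16 gives $\|\Pi\|_\infty\lesssim1$ while $\tau$ increases. Theorem 7 gives the same bound while $\mu$ decreases. So one number $\epsilon\gtrsim1$ is admissible in Lemma 15 throughout.

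Let a dot denote differentiation of the central point with respect to $\tau$, and put $\phi=(u,-v)$. Then

$$\dot z=\dot c-\nabla\dot\phi,\qquad \dot x=-G\dot z,\qquad L\dot\phi=BG\dot c+(\dot a,-\dot b).$$

The definition of $\omega$ gives $|\dot c|\le2c(\tau)/\omega$ and $|\dot d|\le2d(\tau)/\omega$. Also $c_e(\tau)\le z_e+\lambda^4\lesssim z_e$. Lemma 16 yields $|\dot z_e|/z_e=|\dot x_e|/x_e\lesssim1/\omega$.

Together with (14), this shows that consecutive target points differ by relative error $\lesssim\eta$. Choose $p'$ so that this error is at most $\epsilon/3$. By induction and Lemma 15, every iterate is within $\epsilon/3$ of its target. This remains true if each step has an additional relative error $\epsilon/6$.

W.o.p. $M\le\exp(\lambda)$, by (A2), (A3) and Markov's inequality. So $\tau$ reaches 1 in $O(\lambda/\eta)$ iterations. By Lemma 17, the algorithm stops within $O(\lambda/\eta)$ further iterations.

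System (1) reduces to one Laplacian system. All $x_e$ and $z_e$ lie between $\exp(-O(\lambda))$ and $\exp(O(\lambda))$, because $x_e\le\lambda$ and $\alpha_w\le\lambda^4+nM$ at the targets. Relative accuracy $\exp(-C\lambda)$, for a large constant $C$, therefore suffices in the linear solve.

The solver of Peng and Spielman [14] has work linear in the number of edges, and constant depth, up to powers of the logarithms of the size, condition number, inverse accuracy and inverse failure probability. Step 4 uses connectivity and sums over a tree, which have the same bounds. □

We turn to $\kappa>1$. Call $(x,z)$ *$\Gamma$-close* if all its components are within a factor $\Gamma$ of those of some central point of (P). For $\kappa=1$, the proof above shows that our trajectory after initialization consists of 2-close points.

**Theorem 18** *Assume (A1)–(A3) with $\kappa>1$, and fix $\Gamma\ge1$ and $p\ge6$. W.o.p. every polygonal path of $\Gamma$-close points along which $x^Tz/mn$ falls from $\mu_0/2$ to $\lambda^{-9}\mu_0$ has $\gtrsim n^{(1-1/\kappa)/2}$ segments.*

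Proof: Pass to a subpath on which $x^Tz/mn$ stays between these two values and takes them at its ends. The associated central parameters lie in this interval up to constant factors, so Lemma 2 applies. We show that many edges must cross a range of flow values that contains few edges at any one time.

Put $\delta=\lambda^{-p-2}$. W.o.p. there are $\gtrsim n$ supply points with $\delta\le a_i\le2\delta$. Fix one of them.

At the first central point, $\alpha_i>H$. Otherwise Lemma 1(b) would give $\Omega(n)$ edges at $i$ of slack at most $3H$, carrying total flow $\Omega(\lambda^{-p})>2\delta$. Hence all edges at $i$ start with flow $O(\mu_0/H)$.

At the last central point, an edge with $z_e\ge1$ has $1+c_e\le2\lambda^4z_e$. By (3), such edges at $i$ carry total flow $O(\lambda^{-p-3})=o(\delta)$. Only $\lesssim1$ edges at $i$ have $z_e<1$. So some edge $e_i$ at $i$ ends with flow $\gtrsim1$.

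Consider a segment from $(x,z)$ to $(x',z')$. Closeness of its midpoint gives $x'_ez_e=O(\mu_0)$, and hence $x'_e=O(\lambda^9x_e)$. Since $\mu_0$ is polynomially small, each $e_i$ has flow in $[\lambda\sqrt{\mu_0},\ \lambda^{11}\sqrt{\mu_0}]$ at some vertex of the path. At the associated central point,

$$(15)\qquad 2\sqrt\mu\le x_{e_i}\le\lambda^{20}\sqrt\mu/2 .$$

For fixed $\mu$, we count the edges with $\sqrt\mu\le x_e\le\lambda^{20}\sqrt\mu$. They have $z_e\le\sqrt\mu$. Condition on $(T,y)$, and use (4) and Theorem 3.

- A non-tree edge has $z_e\le\sqrt\mu$ with probability $\lesssim\sqrt\mu/H^\kappa=\sqrt\mu/n$.
- For a tree edge with $y_e\ge\sqrt\mu$, the density of $x_e$ varies by a bounded factor on $[\sqrt\mu,1]$. The edge lies in the range with probability $\lesssim\sqrt\mu$.
- Any other edge in the range has cost at most $2\sqrt\mu$. By Lemma 1(b), there are $\lesssim n\sqrt\mu$ such edges.

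By a Chernoff bound, the total is $\lesssim n\sqrt\mu$ w.o.p. Apply this on a grid of spacing $n^{-2}$ in $\log\mu$. By (14), w.o.p. at most $\Lambda n\sqrt{\mu_0}$ edges satisfy (15) at any relevant central point.

The $\gtrsim n$ edges $e_i$ are distinct. The path therefore has $\gtrsim\mu_0^{-1/2}\ge n^{(1-1/\kappa)/2}$ vertices. □

## 7. Conclusions

We have analyzed transportation problems with sides of comparable size, uniformly random supplies and demands, and independent costs satisfying (A3). For $\kappa=1$, full primal-dual Newton steps find the exact optimum w.o.p. in

$$\log^{O(1)}n$$

iterations. For $\kappa>1$, following the central path componentwise requires w.o.p. at least

$$n^{(1-1/\kappa)/2}/\log^{O(1)}n$$

iterations.

The exponent of the logarithm in the upper bound is large, and we have not tried to reduce it. The analysis covers the prescribed schedule of Section 2. It does not cover the long-step Algorithm A of [12] or the case $m=o(n)$. The lower bound does not exclude faster methods that move far from the central path.
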